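# On the Value of Extra Volume in Learning Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set learned from $n$ observations is usually judged against the best set of the same volume in a family of VC dimension $d$. Without distributional assumptions, it loses coverage of order $\sqrt{d/n}$. We ask how much of this loss disappears if the learned set may have $K$ times the volume. We determine the minimax loss up to universal constants for all $n\ge d$, all $K\ge1$, and every bound on the benchmark's error. At a constant error level, any fixed $K>1$ reduces the loss to order $(d/n)\log(n/d)$, and no fixed $K$ removes the logarithm. For $K\le2$, an optimal learner is bagged empirical risk minimization with its votes multiplied by $K$. In this range we also give a training-conditional guarantee and a predictor with prescribed finite-sample coverage.

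## 1 INTRODUCTION

Picture a courier that quotes a one-hour delivery window for each parcel. It has a family of rules for placing the window, and a log of past deliveries from which to choose one.

Its first concern is: *how many more parcels will miss their window than under the best rule in the family?* Uniform convergence gives the standard answer. With $n$ records and a family of VC dimension $d$, the excess fraction is of order $\sqrt{d/n}$. Halving it takes four times as much data.

Customers, however, might accept a few extra minutes. This raises a second question: *how much data is a little extra volume worth?* Widening each window need not help, because late parcels may be very late. The extra minutes have to be placed where they correct the learner's mistakes.

Existing work allows a multiplicative loss in volume for computational reasons (Gao et al., 2025b) or to handle adversarial data (Srinivas, 2025). For i.i.d. data, its coverage guarantees retain the square-root rate. To our knowledge, the best coverage attainable at a given volume factor has not been determined. We determine it here.

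Our contributions are the following:

- We give matching upper and lower bounds on the excess miscoverage at every volume factor (cf. Section 4).
- We construct learners that attain these bounds (cf. Sections 5.1 and 5.2).
- We derive training-conditional and prescribed-coverage versions (cf. Sections 5.3 and 5.4).

## 2 BACKGROUND

Let $Z_1,\dots,Z_{n+1}$ be i.i.d. from a distribution $P$ on a space $\mathcal Z$. The learner sees the first $n$ points and is tested on the last. Volume is a $\sigma$-finite measure $\mu$ on $\mathcal Z$. We assume no relation between $P$ and $\mu$, and $\mu(\mathcal Z)$ may be infinite.

The benchmark is a nonempty family $\mathcal F$ of measurable sets with VC dimension at most $d$, where $1\le d\le n$. We normalize the volume budget so that $\mu(C)\le1$ for all $C\in\mathcal F$. We take $\mathcal F$ to be countable, only to make selections from it measurable. Its best miscoverage is

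$$\mathrm{OPT}(P)=\inf_{C\in\mathcal F}\,(1-P(C)).$$

A learner returns a possibly randomized set $\hat C$, which need not belong to $\mathcal F$. It is *$K$-feasible* if $\mathbb E\,\mu(\hat C)\le K$ under every $P$. For $\alpha\in[0,1]$ and $K\ge1$, we study

$$\mathcal E(n,d,\alpha,K)=\sup_{(\mathcal Z,\mu,\mathcal F)}\ \inf_{K\text{-feasible}}\ \sup_{P:\,\mathrm{OPT}(P)\le\alpha}\Big(\mathbb P\{Z_{n+1}\notin\hat C\}-\mathrm{OPT}(P)\Big).$$

We describe our learners by *inclusion functions* $f:\mathcal Z\to[0,1]$. The predicted set is $\hat C=\{z:f(z)>U\}$, with $U$ independent and uniform on $[0,1]$. By Tonelli's theorem (cf. Robbins, 1944),

$$\mathbb P_U\{z\in\hat C\}=f(z),\qquad \mathbb E_U\,\mu(\hat C)=\int f\,d\mu. \tag{1}$$

The learners of Sections 5.1–5.3 satisfy $\int f\,d\mu\le K$ for every sample, and they never use $\mu$. Their volume bound therefore holds under every measure that gives the members of $\mathcal F$ volume at most one. This covers supervised prediction, where $\mathcal Z=\mathcal X\times\mathcal Y$. If every benchmark rule has size at most one at each input, then our prediction has expected size at most $K$ at each input.

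Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide universal constants.

## 3 RELATED WORK

Scott and Nowak (2006) analyze minimum volume sets by uniform convergence. Gao et al. (2025a) prove volume optimality over VC families within conformal prediction (Vovk et al., 2005), and Le Bars and Humbert (2025) study volume minimization in regression. The problem is also a form of Neyman–Pearson classification, for which Kalan and Kpotufe (2024) characterize distribution-free rates over a fixed class. For general VC families, the distribution-free error terms in these works decay no faster than $n^{-1/2}$.

Faster rates are known in neighboring problems. Massart and Nédélec (2006) obtain them under a noise condition, and Bousquet and Zhivotovskiy (2021) obtain them by allowing abstention. Cohen et al. (2025) combine finite covers with multiplicative weights to learn label menus at a fast rate, with menu sizes that grow with the problem parameters. Our learner must respect any prescribed volume factor, however close to one.

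When the benchmark's error is small, learners confined to the class pay an additional logarithm (Auer and Ortner, 2007; Hanneke et al., 2024). Bagging removes it in realizable classification (Larsen, 2023), and Mathiasen et al. (2026) attain the optimal agnostic rate. Our result quantifies how much volume it takes to remove this logarithm.

The closest technique is that of Hanneke and Shaeiri (2026). They bound the leave-one-out error of bagging by treating membership in a random half-sample as a Rademacher sign. Our Lemma 7 localizes their argument, using the pairing of observations familiar from Steinke and Zakynthinou (2020). Voting with randomized thresholds appears in Gasparin and Ramdas (2024). The families in our lower bounds, sparse sets and their complements, are standard in the classification works above.

## 4 THE MINIMAX TRADE-OFF

We call $\eta=K-1$ the *allowance*, and set

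$$\nu=\frac dn,\qquad \bar\alpha=\max\{\alpha,\nu\},\qquad \eta_0=\sqrt{\nu/\bar\alpha}\in(0,1].$$

The rate changes form at $\eta=\eta_0$ and at $\eta=1$. Let $\Lambda=\log(e\min\{1/\bar\alpha,\ \eta_0/\eta\})$, with $\eta_0/0=\infty$, and define

$$\varepsilon(n,d,\alpha,K)=\begin{cases}\sqrt{\bar\alpha\nu\Lambda}+\nu\Lambda, & 0\le\eta\le\eta_0,\\[6pt] \dfrac{\nu}{\eta}\log\dfrac{e\eta}{\eta_0}, & \eta_0<\eta\le1,\\[10pt] \nu+\nu\,\dfrac{\log(e/\eta_0)}{\log K}, & \eta>1.\end{cases} \tag{2}$$

Our main result, proved in Appendix A.1, is that this is the minimax rate.

**Theorem 1 (Minimax excess miscoverage).** *For all $n\ge d\ge1$, $\alpha\in[0,1]$ and $K\ge1$,*

$$\mathcal E(n,d,\alpha,K)\asymp\varepsilon(n,d,\alpha,K).$$

### 4.1 Insights

**Sample Size.** Fix $\alpha>0$ and a small target excess $\gamma$. At $K=1$, order $d/\gamma^2$ observations are needed. For an allowance $\gamma\le\eta\le1$, the necessary and sufficient number is of order

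$$\frac{d}{\eta\gamma}\log\frac{e\eta}{\gamma}.$$

This has the form of the classification rate under a noise margin $\eta$ (Massart and Nédélec, 2006). The difference is that the user chooses $\eta$, and nothing is assumed about $P$.

**Benchmark Error.** Suppose $\alpha\ge\nu$. At $K=1$, every learner loses at least order $\sqrt{\alpha\nu\log(e/\alpha)}$, even if it predicts outside $\mathcal F$. The allowance $\eta_0$ already reduces this to $\sqrt{\alpha\nu}$. If some benchmark set makes no errors, the rate for $\eta\le1$ is $\nu\log(e/\max\{\eta,\nu\})$.

**Large Volume Factors.** Beyond $K=2$, the gain is only logarithmic in $K$. The rate $d/n$ is reached exactly when $K$ is at least a fixed positive power of $\bar\alpha n/d$. No finite $K$ improves on $d/n$.

## 5 OPTIMAL LEARNERS

### 5.1 Small Volume Factor

Let $m=\lfloor(n+1)/2\rfloor$. A *base rule* is a possibly randomized map from multisets of $m$ points to sets. Its *training error* is the fraction of these points that its output misses. Empirical risk minimization (ERM) returns a member of $\mathcal F$ with the least training error.

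For an $m$-subset $A$ of $\{1,\dots,2m-1\}$, let $C_A$ be the output on $(Z_i)_{i\in A}$. Define the bagged vote and the inclusion function by

$$b(z)=\mathbb P_A\{z\in C_A\},\qquad f(z)=\min\{1,Kb(z)\}. \tag{3}$$

The probability is over a uniform $A$ and the rule's own randomness. Extra volume thus goes to the points on which the half-samples disagree. The next result is proved in Appendix A.2.

**Theorem 2 (Inflated bagging).** *Let the data be exchangeable and $1\le K\le2$. Suppose that the base rule takes values in a family of VC dimension at most $d$, with arbitrary volumes, and has expected training error $L\le\alpha$. Then (3) satisfies*

$$\mathbb E\,\mu(\hat C)\le K\,\mathbb E\,\mu(C_A),\qquad \mathbb P\{Z_{n+1}\notin\hat C\}\le L+10^5\,\varepsilon(n,d,\alpha,K).$$

One need not enumerate all half-samples. Estimating $b$ from $n^2$ independent draws gives mean absolute error at most $1/(2n)$ at each point. This preserves the volume bound and costs at most $1/n$ in coverage.

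### 5.2 Large Volume Factor

For $K\ge16$, we combine bagging with the enumeration of labelings (Hopkins et al., 2022) and exponential weights (Littlestone and Warmuth, 1994). Take three disjoint parts of the sample, each of size $n'=\lfloor n/3\rfloor$.

1. Bag ERM on the first part, and let $G_0=\{b\ge1/2\}$.
2. List all subsets $t$ that members of $\mathcal F$ cut out of the second-part points lying outside $G_0$. For each $t$, bag the following rule on the second part: return the first member of $\mathcal F$, in a fixed enumeration, that contains the half-sample's points from $t$. With $b_t$ the resulting vote, let $G_t=G_0\cup\{b_t\ge1/2\}$.
3. Let $\kappa=K/4$. Form probability weights $w_t\propto\kappa^{n_t}$, where $n_t$ counts the third-part points in $G_t$. Return $f=\min\{1,\kappa\sum_tw_t\mathbb 1_{G_t}\}$.

The guarantee is proved in Appendix A.3.

**Theorem 3 (Large volume factors).** *For $K\ge16$ and $n\ge3$, this learner is $K$-feasible. If $\mathrm{OPT}(P)\le\alpha$, its excess miscoverage is $\lesssim\varepsilon(n,d,\alpha,K)$.*

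### 5.3 Conditional Coverage

The preceding bounds average over the training data. A user who trains only once may want a bound for the realized sample. We obtain one by modifying the base rule and applying the suffix averaging of Aden-Ali et al. (2023). The proof is in Appendix A.4.

**Theorem 4 (Training-conditional coverage).** *Let $1\le K\le2$, $\delta\in(0,1)$ and $d'=d+\lceil\log(1/\delta)\rceil\le n$. There is a learner whose inclusion function always satisfies $\int f\,d\mu\le K$, such that for every $P$ with $\mathrm{OPT}(P)\le\alpha$, with probability at least $1-\delta$,*

$$\int(1-f)\,dP-\mathrm{OPT}(P)\lesssim\varepsilon(n,d',\alpha,K).$$

### 5.4 Prescribed Coverage

Conformal prediction fixes the coverage and lets the volume adapt. Accordingly, let the members of $\mathcal F$ now have arbitrary volumes, and write

$$F(v)=\sup\{P(C):C\in\mathcal F,\ \mu(C)\le v\},$$

with $\sup\emptyset=0$. Fix $\alpha\in(0,1)$ and $K\in[1,2]$ such that $\gamma=10^5\varepsilon(n,d,\alpha,K)\le\alpha$, and set $r=\lceil(1-\alpha+\gamma)m\rceil$. The base rule returns a minimum-volume member of $\mathcal F$ containing at least $r$ of its $m$ points. We assume that such a member exists.

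**Corollary 5 (Expected size at prescribed coverage).** *With this base rule, (3) has coverage at least $1-\alpha$ for all exchangeable data. For i.i.d. data,*

$$\mathbb E\,\mu(\hat C)\le K\int_0^\infty\mathbb P\{\mathrm{Bin}(m,F(v))\le r-1\}\,dv. \tag{4}$$

The proof is in Appendix A.5. To interpret (4), suppose that the optimal sets are nested and use their full volume. The integral is then the expected size of a split conformal predictor that is given these sets and calibrates at rank $r$ on $m$ points (Dhillon et al., 2024, Theorem 1). Learning the sets thus costs at most a factor $K$ in size and a shift of $\gamma$ in the calibration level.

## 6 CONCLUSIONS

We have determined the minimax trade-off between expected volume and marginal coverage for VC families. For the courier of Section 1, quoting sets of times that total 66 minutes on average changes the excess miss rate from order $\sqrt{d/n}$ to order $(d/n)\log(n/d)$.

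These sets need not be single intervals, and we have not optimized the constants. Our lower bounds concern marginal coverage at a fixed budget. We do not claim that the dependence on $\delta$ in Theorem 4, or the bound in Corollary 5, is optimal.

## A PROOFS

### A.1 Proof for Theorem 1

**Upper bound.** ERM has expected training error at most $\mathrm{OPT}(P)$, so Theorem 2 covers $K\le2$. For $2<K<16$, use the learner for $K=2$, since the rates (2) are then within a constant factor. Theorem 3 covers $K\ge16$ when $n\ge3$. For $n<3$, the claim follows from $\varepsilon\ge\nu\ge1/2$.

**Hard distributions.** For the lower bound, let $\mathcal Z=\{\bot\}\cup([d]\times[R])$ with $R\ge2$ and $\mu(\{\bot\})=0$. Draw $\theta$ uniformly from $[R]^d$. The distribution $P_\theta$ gives mass $q'$ to each point $(j,\theta_j)$, mass $q$ to every other pair, and the remaining mass to $\bot$. It suffices to bound the excess miscoverage on average over $\theta$.

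For a random set $T\subseteq[d]\times[R]$ computed from the sample, let

$$s=\frac1d\sum_{j=1}^d\mathbb P\{(j,\theta_j)\in T\},\qquad w=\frac{\mathbb E|T|}{d}.$$

We use the following form of Fano's inequality.

**Lemma 6.** *Let $q>0$, $\rho\ge16$ and $h=q'\log(q'/q)-q'+q$. If $w\le R/\rho$ and $nh\le\frac14\log\rho$, then $s\le1/2$.*

*Proof.* Put $\bar q=(q'+(R-1)q)/R$. The coordinates of $\theta$ are independent, and the data are i.i.d. given $\theta$. Hence the mutual information satisfies

$$I(\theta_j;T)\le nI(\theta_j;Z_1\mid\theta_{-j})=n\Big(q'\log\frac{q'}q-R\bar q\log\frac{\bar q}q\Big)\le nh,$$

where the last step uses $\bar q\log(\bar q/q)\ge\bar q-q$.

If $T$ were independent of $\theta_j$, it would contain $(j,\theta_j)$ with probability $\mathbb E|T\cap(\{j\}\times[R])|/R$. Data processing and joint convexity of the binary relative entropy therefore give $\mathrm{kl}(s\,\|\,w/R)\le nh$. The left side is at least $s\log\rho-\log2$, so $s\le1/4+1/4$. ∎

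**Sparse sets.** Give each pair volume $1/d$, and let $\mathcal F$ consist of the sets $\{\bot\}\cup\{(j,\theta_j):j\in[d]\}$. This family has VC dimension $d$, and its members have volume one. Take $T=\hat C\setminus\{\bot\}$. Feasibility gives $w\le K$. For $q'\ge q$, the average excess is at least

$$d\big(q'-sq'-(w-s)q\big)\ge d\big((1-s)(q'-q)-\eta q\big). \tag{5}$$

First take $R=\lceil4K\rceil$, $q=0$ and $q'=1/(2n)$, so that $\mathrm{OPT}=0$. The point $(j,\theta_j)$ is observed with probability at most $1/2$. If it is not observed, $\theta_j$ remains uniform given the sample. Thus $s\le1/2+w/R\le3/4$, and

$$\mathcal E\ge\nu/8. \tag{6}$$

Next, for $\alpha,\eta>0$ and any $\rho\ge16$, we claim that

$$\mathcal E\ge\gamma:=\min\Big\{\frac{\nu\log\rho}{64\log K},\ \frac{\alpha\eta}{2K\rho}\Big\}. \tag{7}$$

Take $R=\lceil K\rho\rceil$, $q=\gamma/(\eta d)$ and $q'=(1+4\eta)q$. The total mass of the pairs is $dq(R+4\eta)\le2K\rho dq\le\alpha$. Hence $P_\theta$ is well defined and $\mathrm{OPT}(P_\theta)\le\alpha$. Moreover,

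$$nh\le n(q'-q)\log(q'/q)\le16n\eta q\log K\le\tfrac14\log\rho.$$

Lemma 6 gives $s\le1/2$, so (5) is at least $d\eta q=\gamma$.

**The range $\eta\ge\eta_0$.** If $\alpha<\nu$, then $\eta_0=1$ and $\varepsilon\le3\nu$, so (6) suffices. Otherwise, put $u=\min\{\eta,1\}/\eta_0\ge1$ and $\rho=16u$ in (7), and use $u\ge\log(eu)$.

- For $\eta\le1$, we have $\log K\le\eta$ and $\alpha\eta=u^2\nu/\eta$. This gives $\mathcal E\ge\nu\log(eu)/(64\eta)$.
- For $\eta>1$, we have $\eta/K\ge1/2$ and $\alpha=u^2\nu$. This gives $\mathcal E\ge\nu\log(eu)/(100\log K)$.

Together with (6), these bounds prove the claim for $\eta\ge\eta_0$. In particular, $\mathcal E\gtrsim\sqrt{\bar\alpha\nu}$ at $\eta=\eta_0$.

**The range $\eta<\eta_0$.** Let $Q=\min\{1/\bar\alpha,\eta_0/\eta\}$. If $Q<10^6$, then $\varepsilon\asymp\sqrt{\bar\alpha\nu}$. The bound at $\eta_0$ then suffices, because $\mathcal E$ is nonincreasing in $K$.

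For $Q\ge10^6$, set

$$R=\lfloor\sqrt Q\rfloor,\qquad\rho=R/2,\qquad\lambda=\tfrac14\log\rho,\qquad\Delta=\max\{\sqrt{\alpha\nu\lambda},\ \nu\lambda\}.$$

Then $\lambda\ge1$, $\lambda\asymp\Lambda$ and $\Delta\asymp\varepsilon$. Also $\sqrt{\bar\alpha\nu}\le\Delta\le\bar\alpha\lambda$.

Give each pair volume $1/(d(R-1))$, and let $\mathcal F$ consist of the sets $\mathcal Z\setminus\{(j,\theta_j):j\in[d]\}$. Again the VC dimension is $d$ and the volumes are one. Take $q'=\alpha/d$ and $q=(\alpha+\Delta)/d$. The pairs have total mass at most $R(\alpha+\Delta)\le(1+\lambda)/\sqrt Q\le1$, and $\mathrm{OPT}(P_\theta)=\alpha$.

Now let $T$ be the set of pairs *outside* $\hat C$. Feasibility gives $R-w\le K(R-1)$. Since $\eta R\le\eta_0/\sqrt Q$, we obtain $w\ge1-\eta R\ge3/4$. Furthermore,

$$nh\le\frac{n(q-q')^2}{q}=\frac{\Delta^2}{\nu(\alpha+\Delta)}\le\lambda.$$

If $w\le2$, Lemma 6 gives $s\le1/2$. If $w>2$, we use $s\le1$. In both cases $w-s\ge1/4$. The average excess is therefore at least

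$$s\alpha+(w-s)(\alpha+\Delta)-\alpha\ \ge\ \frac\Delta4-\eta R\alpha\ \ge\ \frac\Delta4-\sqrt{\frac{\bar\alpha\nu}{Q}}\ \ge\ \frac\Delta8.\qquad∎$$

### A.2 Proof for Theorem 2

The volume bound follows from (1) and $f\le Kb$.

For coverage, let $N=2m\ge n$. Keep the first $N-1$ observations and relabel the test point as $Z_N$. With these points fixed, draw a uniform $m$-subset $A$ of $[N]$, and define

$$a_i=\mathbb P_A\{Z_i\in C_A\mid i\in A\},\qquad b_i=\mathbb P_A\{Z_i\in C_A\mid i\notin A\}.$$

Then $b_N=b(Z_N)$. By exchangeability, the law of $(Z_i,a_i,b_i)$ does not depend on $i$. Since $\mathbb P_A\{i\in A\}=1/2$, every $\Phi$ that is affine in its second argument satisfies

$$\frac1N\sum_{i=1}^N\Phi(Z_i,a_i)=\mathbb E_A\,\frac1m\sum_{i\in A}\Phi\big(Z_i,\mathbb 1\{Z_i\in C_A\}\big). \tag{8}$$

For $0\le v\le p$, let $g(v,p)=\sqrt{v\log(ep/v)}$, with $g(0,p)=0$. This function is nondecreasing in each argument. It is jointly concave, since its square is the perspective of a concave function.

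**Lemma 7.** *Fix the $N$ points and a set $I\subseteq[N]$. Suppose that $V\le|I|$ and*

$$V\ge\min\Big\{\sum_{i\in I}\frac{a_i+b_i}2,\ \sum_{i\in I}\Big(1-\frac{a_i+b_i}2\Big)\Big\}.$$

*Then $\big|\sum_{i\in I}(a_i-b_i)\big|\le40\sqrt d\,g(V,|I|)$.*

*Proof.* Taking complements preserves VC dimension, so we may assume that $V$ bounds the first sum. The case $V=0$ is immediate. Let $\sigma_i=1$ for $i\in A$ and $\sigma_i=-1$ otherwise, and let $T=\{i\in I:Z_i\in C_A\}$. Then

$$\mathbb E|T|\le V,\qquad \sum_{i\in I}(a_i-b_i)=2\,\mathbb E\langle\mathbb 1_T,\sigma\rangle.$$

Generate $A$ by pairing the indices uniformly at random and choosing one from each pair by a fair coin. Given the pairing, $\langle y,\sigma\rangle$ is a Rademacher sum whose squared coefficients total at most $2\|y\|_2^2$. Thus $\mathbb E e^{\langle y,\sigma\rangle}\le e^{\|y\|_2^2}$ for every fixed $y$.

Let $Y$ be a random vector with at most $M$ possible values, possibly dependent on $\sigma$. Summing over these values gives $\mathbb E\exp(\lambda\langle Y,\sigma\rangle-\lambda^2\|Y\|_2^2)\le M$ for every real $\lambda$. Jensen's inequality and optimization over $\lambda$ yield

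$$|\mathbb E\langle Y,\sigma\rangle|\le2\sqrt{\mathbb E\|Y\|_2^2\,\log M}. \tag{9}$$

By the packing bound of Haussler (1995), a family of subsets of $I$ with VC dimension at most $d$ has a cover of Hamming radius $\tau|I|$ with at most $e(d+1)(2e/\tau)^d$ elements, for $0<\tau\le1$. Write $\ell=\log(e|I|/V)$. For each $j\ge1$, the possible values of $T$ therefore have a cover of radius $V4^{-j}$ whose log-cardinality is at most

$$d\big(2\log(2e)+j\log4+\log(|I|/V)\big)\le5jd\ell.$$

Let $T_j$ be a nearest element to $T$ in this cover, and let $T_0=\emptyset$. Then $T_j=T$ once $V4^{-j}<1$. The increment $\mathbb 1_{T_j}-\mathbb 1_{T_{j-1}}$ has at most $e^{10jd\ell}$ values and expected squared norm at most $5V4^{-j}$. For $j=1$, the latter uses $\mathbb E|T|\le V$. Summing (9) over the increments gives

$$|\mathbb E\langle\mathbb 1_T,\sigma\rangle|\le2\sqrt{50\,dV\ell}\,\sum_{j\ge1}2^{-j}\sqrt j\le20\sqrt{dV\ell},$$

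because the series is at most $\sqrt2$ by Jensen's inequality. ∎

We have $\min\{1,Kb_i\}\ge a_i-(a_i-Kb_i)_+$. Exchangeability and (8) therefore give

$$\mathbb P\{Z_N\notin\hat C\}\le L+H,\qquad H=\mathbb E\,\frac1N\sum_{i=1}^N(a_i-Kb_i)_+.$$

It remains to prove that

$$H\le10^5\,\varepsilon(n,d,\alpha,K). \tag{10}$$

Let $I=\{i:a_i>Kb_i\}$. This set depends on the $N$ points but not on $A$. Put

$$p=\frac{\mathbb E|I|}{N},\qquad\bar a=\frac1N\mathbb E\sum_{i\in I}a_i,\qquad\bar b=\frac1N\mathbb E\sum_{i\in I}b_i,\qquad D=\bar a-\bar b.$$

These quantities satisfy

$$0\le H=D-\eta\bar b=KD-\eta\bar a,\qquad p-\bar a\le L\le\bar\alpha. \tag{11}$$

Since $b_i\le a_i$ on $I$, Lemma 7 applies with $V=\sum_Ia_i$ and with $V=\sum_I(1-b_i)$. Taking expectations and using the concavity of $g$,

$$D\le40\sqrt\nu\,g(\bar a,p),\qquad D\le40\sqrt\nu\,g(p-\bar b,p). \tag{12}$$

**The range $\eta_0<\eta\le1$.** By (11) and the first bound in (12),

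$$H\le80\sqrt\nu\,g(\bar a,\bar a+\bar\alpha)-\eta\bar a.$$

Let $u=\eta/\eta_0$ and $\ell=\log(e(1+u^2))\le2\log(eu)$. If $\bar a\le\nu/\eta^2$, monotonicity gives $H\le80\nu\sqrt\ell/\eta$. Otherwise $\bar\alpha/\bar a\le u^2$, and

$$H\le80\sqrt{\nu\bar a\ell}-\eta\bar a\le1600\,\nu\ell/\eta.$$

Both cases imply (10).

**The range $0\le\eta\le\eta_0$.** Let $Q=\min\{1/\bar\alpha,\eta_0/\eta\}$, so that $\Lambda=\log(eQ)$. Write $D=t\sqrt{\bar\alpha\nu}$. Since $H\le D$, we may assume $t\ge1$.

By (11), $p-\bar b\le W:=\bar\alpha+D=\bar\alpha(1+t\eta_0)$. The second bound in (12) gives

$$D^2\le1600\,\nu\,g(W,W+\bar b)^2=1600\,\nu W\log\big(e(1+\bar b/W)\big).$$

From $\bar b\le1$ and $\eta\bar b\le D$, we get $\bar b/W\le Qt$. Therefore

$$t^2\le1600(1+t\eta_0)\big(\Lambda+\log(2t)\big).$$

If $\log(2t)\ge\Lambda$, then $t\le6400\log(2t)$, which forces $t\le10^5$. Otherwise $t^2\le3200\Lambda(1+t\eta_0)$, which gives $D\le57\sqrt{\bar\alpha\nu\Lambda}+3200\,\nu\Lambda$. Again (10) follows. ∎

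### A.3 Proof for Theorem 3

Markov's inequality gives $\mu(G_0)\le2$ and $\mu(G_t)\le4$. Hence $\int f\,d\mu\le4\kappa=K$.

Let $\nu'=d/n'$, so that $\nu\le\nu'\le5\nu$. We first record a bound for majority votes, following Hanneke and Shaeiri (2026). Fix a measurable set $B$. Suppose that a base rule with values in $\mathcal F$ is bagged on $n'$ points, and that the expected fraction of its training points in $B\setminus C_A$ is at most $\beta$. Then a fresh point $Z$ satisfies

$$p:=\mathbb P\{Z\in B,\ b(Z)<1/2\}\le4\beta+6400\nu'. \tag{13}$$

To see this, apply Lemma 7 with $I=\{i:Z_i\in B,\ b_i<1/2\}$ and $V=|I|$. By (8) and Jensen's inequality,

$$p/2-\beta\le40\sqrt{\nu'p}\le p/4+1600\nu'.$$

**First step.** Taking $B=\mathcal Z$ in (13) gives $\mathbb P\{Z\notin G_0\}\le4\alpha+6400\nu'$. Let $J$ count the second-part points outside $G_0$, and let $M$ count the listed subsets. Sauer's lemma gives $\log M\le d\log(e(1+J/d))$. By Jensen's inequality,

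$$\mathbb E\log M\le d\log\big(e(6401+4\alpha/\nu')\big)\lesssim d\log(e/\eta_0). \tag{14}$$

**Second step.** Fix $C\in\mathcal F$ and condition on the first part. One listed subset $t$ consists of the second-part points in $B=C\setminus G_0$. Its base rule coincides with the rule that returns the first member of $\mathcal F$ containing all training points in $B$. This rule is fixed given the first part and has $\beta=0$. Applying (13) and then taking the supremum over $C$,

$$\mathbb E\max_tP(G_t)\ge1-\mathrm{OPT}(P)-6400\nu'. \tag{15}$$

**Third step.** Condition on the first two parts. Let $n_t^+$ and $w_t^+$ be the counts and weights after adding the test point $Z$ to the third part. With $y=\sum_tw_t\mathbb 1_{G_t}(Z)$,

$$\sum_tw_t^+\mathbb 1_{G_t}(Z)=\frac{\kappa y}{\kappa y+1-y}\le\min\{1,\kappa y\}=f(Z).$$

By exchangeability, the left side has expectation $\mathbb E\sum_tw_t^+n_t^+/(n'+1)$. The entropy of $w^+$ is at most $\log M$, so

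$$\sum_tw_t^+n_t^+\ge\frac{\log\sum_t\kappa^{n_t^+}-\log M}{\log\kappa}\ge\max_tn_t^+-\frac{\log M}{\log\kappa}.$$

The conditional coverage is thus at least $\max_tP(G_t)-\log M/(n'\log\kappa)$. Combine this with (14), (15) and $\log\kappa\ge\frac12\log K$. ∎

### A.4 Proof for Theorem 4

In this proof, $\nu,\bar\alpha,\eta_0$ and $\varepsilon$ are computed with $d'$ in place of $d$. We may assume $n\ge44d'$, since otherwise $\varepsilon\ge1/44$. The first two expressions in (2) agree up to constants when $\eta\asymp\eta_0$. Consequently, changing $\nu$, $\bar\alpha$ or $\eta\le1$ by constant factors changes $\varepsilon$ by at most a constant factor.

**The learner.** On a half-sample, let $C_1$ be the ERM set. Let $C_2\in\mathcal F$ cover as many of the points missed by $C_1$ as possible. The base rule returns $C_1\cup C_2$ with probability $\eta/3$, and $C_1$ otherwise. Unions of two members of $\mathcal F$ have VC dimension at most $4d\log_26\le11d'$ (Blumer et al., 1989, Lemma 3.2.3).

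For $n/2<t\le n$, apply (3) to $Z_1,\dots,Z_{t-1}$ with factor $1+\eta/2$. Average the resulting function over all orderings of these points, and call it $f_t$. The learner returns the average $f$ of the $f_t$. Its volume is at most $(1+\eta/2)(1+\eta/3)\le K$.

**A leave-one-out inequality.** Fix $C^*\in\mathcal F$ with $1-P(C^*)\le\mathrm{OPT}(P)+\nu\le2\bar\alpha$, and write $c=\mathbb 1_{C^*}$. Define

$$\Phi(z,y)=c(z)-y+\tfrac\eta3c(z)(1-y).$$

This function is affine, decreasing and $4/3$-Lipschitz in $y$. On any half-sample, $C_1$ covers at least as many points as $C^*$, and $C_2\setminus C_1$ covers at least as many as $C^*\setminus C_1$. The right side of (8) is therefore nonpositive.

Set

$$u_t=c(Z_t)(1-f_t(Z_t)),\qquad v_t=(1-c(Z_t))f_t(Z_t),$$

so that $\Phi(Z_t,f_t(Z_t))=(1+\eta/3)u_t-v_t$.

Let $\mathcal G_t$ be generated by the multiset of $Z_1,\dots,Z_t$ and by $Z_{t+1},\dots,Z_n$. Given $\mathcal G_t$, the first $t$ points are exchangeable. The base rule's conditional expected training error is at most $\alpha_t$, the fraction of these points outside $C^*$. Apply (8) and (10) conditionally, with dimension bound $11d'$ and factor $1+\eta/2$. This shows that

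$$\mathbb E[(1+\eta/3)u_t-v_t\mid\mathcal G_t]\lesssim\varepsilon\qquad\text{whenever }\alpha_t\le14\bar\alpha. \tag{16}$$

**Concentration.** Let $\ell=\log(5/\delta)\le3n\nu$. Consider adapted variables $\xi_t\in[0,1]$ with conditional means $\bar\xi_t$, and a fixed $\lambda\in(0,1]$. The conditional expectation of $e^{\pm\lambda\xi_t}$ is at most $e^{(\pm\lambda+\lambda^2)\bar\xi_t}$. By Markov's inequality, each of the following fails with probability at most $\delta/5$:

$$\sum\xi_t\le(1+\lambda)\sum\bar\xi_t+\ell/\lambda,\qquad(1-\lambda)\sum\bar\xi_t\le\sum\xi_t+\ell/\lambda. \tag{17}$$

Apply the first bound with $\lambda=1$ to $1-c(Z_1),\dots,1-c(Z_n)$. It gives $\alpha_n\le7\bar\alpha$, and hence $\alpha_t\le14\bar\alpha$ for all $t>n/2$.

The variables $u_t,v_t$ are adapted in forward time. They are also $\mathcal G_{t-1}$-measurable, so they are adapted in reverse time. Let $U^{\to},V^{\to}$ be the sums of their conditional means given $Z_1,\dots,Z_{t-1}$. Let $U^{\leftarrow},V^{\leftarrow}$ be the corresponding sums given $\mathcal G_t$.

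Take $\lambda=\max\{\eta,\eta_0\}/20$ and $q=(1+\lambda)/(1-\lambda)$, so that $q^2\le1+5\lambda$. Four further uses of (17) give

$$U^{\to}\le qU^{\leftarrow}+3\ell/\lambda,\qquad V^{\leftarrow}\le qV^{\to}+3\ell/\lambda.$$

Together with (16), these show that with probability at least $1-\delta$,

$$U^{\to}-\frac{1+5\lambda}{1+\eta/3}V^{\to}\lesssim n\varepsilon+\ell/\lambda\lesssim n\varepsilon.$$

If $\eta\ge\eta_0$, the coefficient of $V^{\to}$ is at most one. Otherwise it exceeds one by at most $\eta_0/4$, and $\eta_0V^{\to}\le2n\eta_0\bar\alpha\le2n\varepsilon$. In both cases $U^{\to}-V^{\to}\lesssim n\varepsilon$. Finally,

$$U^{\to}-V^{\to}=\lceil n/2\rceil\Big(P(C^*)-\int f\,dP\Big),$$

and the choice of $C^*$ adds at most $\nu\le\varepsilon$. ∎

### A.5 Proof for Corollary 5

The base rule's training error is at most $\alpha-\gamma$. Theorem 2 therefore bounds the miscoverage by $\alpha$.

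If $\mu(C_A)>v$, then every $C\in\mathcal F$ with $\mu(C)\le v$ contains at most $r-1$ points of the half-sample. For each such $C$,

$$\mathbb P\{\mu(C_A)>v\}\le\mathbb P\{\mathrm{Bin}(m,P(C))\le r-1\}.$$

By continuity, we may replace $P(C)$ with $F(v)$. If no such $C$ exists, the resulting bound is one and holds trivially. Integrating over $v$ and applying the volume bound of Theorem 2 gives (4). ∎
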